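\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\textbf{A Polynomial-Time Banach--Mazur Theorem:}\\
\textbf{Universal Linear Representation at Encoding Cost}}
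\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real Banach space with a generating sequence on whose rational combinations,
encoded as full coefficient lists, the norm is computable in polynomial time. We construct a
linear isometric embedding $J:X\to C([0,1])$ such that $J$ and its inverse on the range are
computable in second-order polynomial time. Continuous functions are given by their values and
a modulus of continuity. No basis, linear independence, or smoothness is assumed. The number
of digits of $t$ that determine $Jx(t)$ to accuracy $\eps$ agrees, to first order and up to
absolute factors in $\eps$, with the length of an explicit coefficient code for $x$. A single
embedding serves all formats of $n$ coefficients of $\beta$ bits with $n\beta\le B$ using
$(1+o(1))B\ln B$ digits, and no linear isometric embedding of $\ell_2$ does better.

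The time bound for the inverse applies the modulus of continuity to one of its own values. In
general no linear embedding avoids such nesting in both directions. We construct a space with
polynomial-time norm and a compact class whose $\eps$-approximants have length polynomial in
$1/\eps$, but for which certifying accuracy $\eps$ from the values of any bounded linear image
in $C([0,1])$ can require $2^{\Omega(1/\eps)}$ evaluations. The embedding theorem fails if
functions are named by piecewise-polynomial approximants, and it fails for sparse coefficient codes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A universal representation can be asked to preserve two things. One is structure: by the
Banach--Mazur theorem, every separable Banach space is linearly isometric to a subspace of
$C([0,1])$. The other is cost: a vector with a short description should become a function that
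is cheap to evaluate, and the description should be recoverable from the function. This paper
shows that one embedding does both.

The question comes from the work of Ball\'us Santacana on proof-carrying
approximation~\cite{Ballus}. That paper proves a computable Banach--Mazur theorem with computable
inverse on the range \cite[Thm.~3.2]{Ballus}. It also proves that, under refinement and encoding
hypotheses in one Sobolev space, evidence can be carried at the cost of the coefficient encoding
\cite[Thm.~7.4]{Ballus}. The two results are not connected. The embedding has no resource
bound, and quantitative transport along it is left open \cite[Rem.~3.6]{Ballus}. So is the
question of how many queries to a target are needed when its construction history has been
discarded \cite[\S2.2]{Ballus}.

The computable construction meets two obstacles when time is counted. It parametrizes the dual
unit ball by searching for finite nets, and these nets have exponential size. We replace them by
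a tree of dyadic boxes of which only one branch is ever inspected. When the branch leaves the
dual ball, a polynomial-time approximate Hahn--Banach procedure supplies a functional near the
last admissible box. Each digit of the parameter then yields one bit of one coordinate. By
duality, the modulus of continuity of $Jx$ measures the coefficient cost of $x$.

The second obstacle concerns the inverse. The computable inverse tests candidates in the
supremum norm, and maximization of polynomial-time functions is NP-hard~\cite{Ko}. One can
instead interpolate at a few well-chosen points. This multiplies the error by the dimension,
which grows as the error decreases, so the resulting bound need not tend to zero. We use a
dichotomy. If the modulus of continuity grows slowly between two suitable scales, the
interpolation loss is absorbed. If it grows quickly, the input is so large that exhaustive
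sampling at the coarser scale takes polynomial time. A lower bound based on list decoding shows
that the use of two scales is not an artifact of this argument.

\paragraph{Contributions.}
Spaces are real, and codes list all coefficients up to the last generator used.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item Every Banach space with polynomial-time norm embeds linearly and isometrically into
$C([0,1])$, with its evaluation representation, in second-order polynomial time in both
directions (Theorems~\ref{thm:embed} and~\ref{thm:inverse}). Up to isometry, these spaces are
exactly the subspaces of $C([0,1])$ that are spanned by a polynomial-time sequence and on which
the supremum norm is computable in polynomial time (Corollary~\ref{cor:char}).
\item The modulus of continuity of $Jx$ is equivalent to a coefficient approximation functional
of $x$, with absolute constants. A declared polynomial-time hierarchy of formats of $B_j$ bits costs
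$(1+o(1))B_j$ digits. All formats of at most $B$ bits together cost $(1+o(1))B\ln B$ digits,
which is optimal for $\ell_2$ (Theorem~\ref{thm:cost}).
\item In one space with polynomial-time norm, certification from target values is exponentially
more expensive than from retained codes, for every bounded linear map into $C([0,1])$
(Theorem~\ref{thm:target}).
\item The embedding theorem is false for piecewise-polynomial names, including the polygonal
names of~\cite{Ballus}, and for sparse codes. Among sparse presentations with polynomial-time
norm there is no universal one (Propositions~\ref{prop:poly} and~\ref{prop:sparse}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} fixes the computational model. Section~\ref{sec:embed} constructs the
embedding and Section~\ref{sec:inverse} inverts it. Section~\ref{sec:cost} determines its digit
cost. Section~\ref{sec:target} proves the lower bound on target queries, and
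Section~\ref{sec:boundary} tests the representation conventions. The remaining sections discuss
earlier work and limitations.

\section{Presented Banach spaces and resource bounds}\label{sec:model}

\subsection{Presentations and names}

All algorithms are deterministic. Rational numbers are written in binary and precision
parameters in unary.

\begin{definition}[Presentation]\label{def:pres}
A \emph{presentation} is a real Banach space $X$ with a sequence $(e_i)_{i\ge1}$ of vectors of
norm at most $1$ whose span is dense. The $e_i$ may be linearly dependent. For $a\in\R^n$ put
$\rho(a)=\sum_{i\le n}a_ie_i$. A \emph{code} is a rational list $a=(a_1,\dots,a_n)$. Zero entries
are written, so its length is at least $n$.

The presentation includes a fixed \emph{norm oracle}, which on input $(a,k)$ returns a multiple
of $2^{-k-1}$ within $2^{-k}$ of $\norm{\rho(a)}$. The presentation is \emph{polynomial-time} if
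this oracle is computable in polynomial time.
\end{definition}

The algorithms of Sections~\ref{sec:embed}--\ref{sec:cost} use $X$ only through its norm oracle.
Their time bounds hold relative to that oracle for every presentation, and absolutely for
polynomial-time presentations. Examples of the latter are $c_0$ and $\ell_p$ for rational
$p\ge1$. Another is $W^{1,2}(0,1)$ with rational piecewise-polynomial generators, the $i$th of
which can be written down in time polynomial in $i$; see \cite[Lemma~5.2]{Ballus}.

For $f\in C([0,1])$ write $\omega(f,\delta)=\sup\{\abs{f(t)-f(t')}:\abs{t-t'}\le\delta\}$.

\begin{definition}[Names]\label{def:names}
A \emph{name} of $x\in X$ consists of a nondecreasing \emph{size function} $\ell$ and codes $p_k$
of length at most $\ell(k)$ with $\norm{x-\rho(p_k)}\le2^{-k}$.

An \emph{evaluation name} of $f\in C([0,1])$ consists of a nondecreasing \emph{modulus} $\mu\ge1$ with
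\[
 \omega(f,2^{-\mu(k)})\le2^{-k},\qquad \norm f_\infty\le2^{\mu(0)},
\]
and an oracle which, given a dyadic $t$ and $k$, returns a multiple of $2^{-k-1}$ within
$2^{-k}$ of $f(t)$. The functions $\ell$ and $\mu$ are integer-valued and are read and written in unary.
\end{definition}

Up to padding, evaluation names form the standard representation of Kawamura and
Cook~\cite{KawamuraCook}. A map is computable in \emph{second-order polynomial time} if an oracle
machine converts names of arguments into names of values within a bound of the following
kind~\cite{KapronCook}. The bound is built from constants and the query length $r$ by addition,
multiplication, and application of the size function or modulus of the input. We call a bound
\emph{unnested} if it has the form $P(r+\ell(P(r)))$, or $P(r+\mu(P(r)))$, for an ordinary
polynomial $P$ with nonnegative integer coefficients. A sequence $(f_i)$ in $C([0,1])$ is
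\emph{polynomial-time} if evaluation names of the $f_i$ can be computed in time polynomial in $i+r$.

\subsection{Bit schedules}

\begin{definition}[Schedule and approximation functional]\label{def:schedule}
For a sequence $\sigma(1),\sigma(2),\dots$ of positive integers put
\[
 b_i(m)=\#\{l\le m:\sigma(l)=i\},\qquad w_i(m)=2^{-b_i(m)}.
\]
We call $\sigma$ a \emph{schedule} if:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sigma(m)$ is computable in time polynomial in $m$;
\item each set $\{\sigma(1),\dots,\sigma(m)\}$ is an initial segment $\{1,\dots,n(m)\}$;
\item for some polynomial $\pi$ with nonnegative integer coefficients, $b_i(\pi(i+k))\ge k$ for all $i,k$.
\end{enumerate}
The \emph{approximation functional} at depth $m$ is the seminorm
\[
 \kappa_m(x)=\min_{a\in\R^{n(m)}}\Bigl(\norm{x-\rho(a)}+\sum_{i\le n(m)}w_i(m)\abs{a_i}\Bigr).
\]
\end{definition}

A schedule distributes $m=\sum_ib_i(m)$ bits among the coefficients. The seminorm $\kappa_m$ is a
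Peetre $K$-functional~\cite{DeVoreLorentz}. Corollary~\ref{cor:words} interprets it as the error
attainable with those bits. We have $n(m)\le m$ and $w_i(m)\ge2^{-m}$, and $\kappa_m(x)\to0$ for
every $x$ by density.

\begin{example}[Hyperbolic schedule]\label{ex:hyp}
List the pairs $(i,l)$ of positive integers by increasing product, breaking ties by $i$. Let
$\sigma(m)$ be the first entry of the $m$th pair. After
$m_B=\sum_{i\le B}\lfloor B/i\rfloor=B\ln B+O(B)$ steps we have $b_i(m_B)=\lfloor B/i\rfloor$.
Thus $\sigma$ is a schedule, and $n(m)=O(m/\log m)$.
\end{example}

\subsection{Convex minimization}

We use the ellipsoid method in the following form.

\begin{proposition}[{Gr\"otschel--Lov\'asz--Schrijver \cite[Thm.~4.3.13]{GLS}}]\label{prop:GLS}
Let $C\subset\R^n$ be compact and convex, given by a membership oracle for rational points and by
two concentric rational balls of positive radius, one inside $C$ and one containing it. Let
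$f:\R^n\to\R$ be convex, given by a Lipschitz bound and an oracle that approximates its values at
rational points to any requested precision. Then a rational $y\in C$ with
$f(y)\le\min_Cf+2^{-k}$ can be computed in oracle time polynomial in $n$, $k$, and the length of the data.
\end{proposition}

The cited statement returns a point near $C$ and compares it with points slightly inside $C$. A
small contraction towards the centre, together with the Lipschitz bound, gives the form above.

\section{Universal polynomial-time linear representation}\label{sec:embed}

Identify a functional $\phi$ in the dual unit ball with its coordinates $\phi_i=\phi(e_i)$. The
dual ball becomes a compact convex symmetric subset $K$ of the Hilbert cube. Its projection
$K_n\subset[-1,1]^n$ to the first $n$ coordinates satisfies
\[
 \max_{y\in K_n}\ip ay=\norm{\rho(a)}.
\]
The set $K_n$ may have empty interior, so we work with distances to it. A \emph{box} is a product
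of closed intervals, possibly a single point. For a box $Q\subset\R^n$, let $D(Q)$ be its distance
from $K_n$ in the maximum norm.

\begin{lemma}[Locating the dual ball]\label{lem:locate}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For a rational box $Q$, the number $D(Q)$ can be approximated within $2^{-k}$ in polynomial time.
\item Suppose $Q\subset\R^n$ has nonempty interior, has endpoints in $2^{-l}\Z$, and meets $K_n$.
Then a point $y\in Q\cap2^{-l-1}\Z^n$ with $D(y)\le2^{-l}$ can be computed in time polynomial in
$l$ and the length of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Q$ has centre $c$ and half-widths $r_i$, the minimax theorem gives
\[
 D(Q)=\max_{\norm a_1\le1}\Bigl(\ip ac-\sum_ir_i\abs{a_i}-\norm{\rho(a)}\Bigr).
\]
The objective is concave and Lipschitz, so Proposition~\ref{prop:GLS} proves (a). The function
$y\mapsto D(y)$ is convex and $1$-Lipschitz, and in (b) its minimum on $Q$ is zero. Minimize it to
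within $2^{-l-1}$, using (a) as the oracle, and round to the nearest grid point. Rounding stays
inside $Q$ because its endpoints lie on the grid.
\end{proof}

\begin{lemma}[Polynomial-time approximate Hahn--Banach]\label{lem:HB}
Let $Q\subset\R^n$ be a box with endpoints in $2^{-m}\Z$ and $D(Q)\le2^{-m}$. There is
$\phi\in K$ such that $(\phi_1,\dots,\phi_n)$ lies within $2^{1-m}$ of $Q$, and $\phi_i$ can be
computed within $2^{-k}$, uniformly, in time polynomial in $i$, $k$, $m$, and the length of $Q$.
\end{lemma}

\begin{proof}
Put $Q^{(0)}=Q$. Suppose $Q^{(j)}\subset\R^{n+j}$ has endpoints in $2^{-m-j-1}\Z$ and
$D(Q^{(j)})\le2^{-m-j}$. Then
\[
 \bigl(Q^{(j)}+[-2^{-m-j},2^{-m-j}]^{n+j}\bigr)\times[-1,1]
\]
meets $K_{n+j+1}$. Let $Q^{(j+1)}$ be the point of this box given by Lemma~\ref{lem:locate}(b)
with $l=m+j+1$. It satisfies the same hypotheses at stage $j+1$.

After stage $j\ge1$, an existing coordinate moves by at most $2^{1-m-j}$ in total. The
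coordinates therefore converge to a sequence $\phi$ whose first $n$ entries lie within $2^{1-m}$
of $Q$. Every initial segment of $\phi$ belongs to the corresponding projection of $K$, so
$\phi\in K$ by compactness. To approximate $\phi_i$, run $i+k+1$ stages. The grids keep all
intermediate data of polynomial length.
\end{proof}

\begin{theorem}[Polynomial-time Banach--Mazur embedding]\label{thm:embed}
For every presentation $X$ and every schedule there is a linear isometric embedding
$J:X\to C([0,1])$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $x\in X$ and $m\ge0$,
\begin{equation}\label{eq:modulus}
 \tfrac1{12}\,\omega(Jx,\delta_m)\le\kappa_m(x)\le\omega(Jx,2^{-m}),
 \qquad \delta_m:=\frac{2^{-m}}{(m+1)(m+2)}.
\end{equation}
\item An algorithm depending only on the schedule computes an evaluation name of $Jx$ from the
norm oracle and a name of $x$ of size $\ell$. It answers a query of length $r$ and precision $k$ in
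time polynomial in $r+\ell(k+5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a curve $\gamma$ onto $K$ and set $Jx(t)=\gamma(t)(x)$.

\step{Step 1: a tree of boxes.}
Assign the whole Hilbert cube to the empty string. For a binary string $s$ of length $m$, obtain
$Q_{s0}$ and $Q_{s1}$ by bisecting $Q_s$ in coordinate $\sigma(m+1)$. Thus $Q_s$ has half-widths
$w_i(m)$. Let $c^s$ be its centre. When applying $D$ or Lemma~\ref{lem:HB}, regard $Q_s$ as a box
in $\R^{n(m)}$.

Approximate $D(Q_s)$ within $2^{-m-2}$, and \emph{accept} $s$ if the result is at most
$3\cdot2^{-m-2}$. Accept the empty string. Then
\begin{equation}\label{eq:accept}
 D(Q_s)\le2^{-m-1}\ \Longrightarrow\ s\text{ is accepted}\ \Longrightarrow\ D(Q_s)\le2^{-m}.
\end{equation}
Let $\T$ be the set of strings all of whose prefixes are accepted. Membership in $\T$ is decidable
in polynomial time. For $s\in\T$, let $\phi^s\in K$ be the functional that Lemma~\ref{lem:HB}
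assigns to $Q_s$ and $m=\abs s$.

\step{Step 2: a map from Cantor space onto $K$.}
Let $\xi$ be an infinite binary sequence. If all its prefixes lie in $\T$, let $\Phi(\xi)$ be the
unique point common to their boxes. It belongs to $K$ by \eqref{eq:accept} and compactness.
Otherwise put $\Phi(\xi)=\phi^u$, where $u$ is the longest prefix of $\xi$ in $\T$. For
$\abs s=m$ we have:
\begin{enumerate}[label=(P\arabic*),itemsep=1pt]
\item if $s\notin\T$, then $\Phi$ is constant on the extensions of $s$;
\item if $s\in\T$, then $\abs{\Phi(\xi)_i-c^s_i}\le3w_i(m)$ for all $i$ and all $\xi$ extending $s$;
\item every point of $K\cap Q_s$ equals $\Phi(\xi)$ for some $\xi$ extending $s$.
\end{enumerate}
Property (P1) is immediate. In (P2), either $\Phi(\xi)\in Q_s$, or $\Phi(\xi)=\phi^u$ for some $u$
extending $s$. In the second case its $i$th coordinate lies within $2^{1-\abs u}\le2w_i(m)$ of the
$i$th side of $Q_u\subset Q_s$. For (P3), follow nested boxes containing the point. All of them
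have $D=0$ and are accepted.

\step{Step 3: passage to the interval.}
Put $\lambda_m=2^{-m}/(m+1)$ and assign $[0,1]$ to the empty string. Given $I_s$ of length
$\lambda_m$, let $I_{s0}$ and $I_{s1}$ be its leftmost and rightmost closed subintervals of length
$\lambda_{m+1}$. They are separated by a \emph{gap of level $m$}, of length
$\lambda_m-2\lambda_{m+1}=\delta_m$. Give $\gamma$ the value $\Phi(\xi)$ at the point with address
$\xi$, and extend it affinely across the gaps. By convexity and (P3), $\gamma([0,1])=K$.
Properties (P1) and (P2) pass to $\gamma$ on $I_s$. In particular,
\begin{equation}\label{eq:centre}
 \abs{\gamma(t)_i-c^s_i}\le3w_i(m)\qquad(s\in\T,\ \abs s=m,\ t\in I_s).
\end{equation}

\step{Step 4: the modulus of continuity.}
Let $\abs{t-t'}\le\delta_m$. The intervals $I_s$ with $\abs s=m$ and the gaps of levels $l<m$ tile
$[0,1]$, and each is longer than $\delta_m$. The segment from $t$ to $t'$ is therefore covered by
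at most two of them. On an interval $I_s$, the $i$th coordinate of $\gamma$ varies by at most
$6w_i(m)$. On a part of length at most $\delta_m$ of a gap of level $l$, it varies by at most
\[
 6w_i(l)\,\delta_m/\delta_l\le6w_i(l)\,2^{l-m}\le6w_i(m).
\]
Hence $\abs{\gamma(t)_i-\gamma(t')_i}\le12w_i(m)$. For every $a\in\R^{n(m)}$ it follows that
\[
 \abs{Jx(t)-Jx(t')}\le2\norm{x-\rho(a)}+12\sum_iw_i(m)\abs{a_i}.
\]
This proves the first inequality in \eqref{eq:modulus} and the continuity of $Jx$. The map $J$ is
linear, and it is isometric because $\gamma$ is onto $K$.

For the second inequality, apply the Hahn--Banach theorem to the seminorm $\kappa_m$. It gives a
linear $\phi$ with $\abs\phi\le\kappa_m$ and $\phi(x)=\kappa_m(x)$. Since
$\kappa_m\le\norm\cdot$ and $\kappa_m(e_i)\le w_i(m)$, we have $\phi\in K$ and
$\abs{\phi_i}\le w_i(m)$. So $\phi$ and $0$ lie in a common box $Q_s$ with $\abs s=m$: in each
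bisected coordinate, choose the interval adjacent to $0$ on the side of $\phi_i$. By (P3), $Jx$
takes both values $\kappa_m(x)$ and $0$ on $I_s$, which has length at most $2^{-m}$.

\step{Step 5: running time.}
To compute $\gamma(t)_i$ within $2^{-k}$, take $m=\pi(i+k+3)$. Descend through the intervals until
$t$ is found in some $I_s$ with $\abs s=m$, or in a gap of lower level. In the first case, return
$c^s_i$ if $s\in\T$. If $s\notin\T$, approximate $\phi^u_i$ for the longest prefix $u\in\T$. In a
gap, interpolate between its endpoints, which fall under the first case. All this takes time
polynomial in $i$, $k$, and the length of $t$.

Now let a name of $x$ be given. Put $a=p_{k+5}$ and $N=\ell(k+5)$. The code $a$ has at most $N$
entries and $\norm a_1\le4^N$. Thus $\sum_ia_i\gamma(t)_i$, which is within $2^{-k-5}$ of $Jx(t)$,
can be approximated and rounded in the stated time. For $m=\pi(3N+k+5)$ we have
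$w_i(m)\le2^{-2N-k-5}$ for $i\le N$, so $\kappa_m(x)\le2^{-k-4}$. By \eqref{eq:modulus},
$\mu(k)=m+\lceil2\log_2(m+2)\rceil$ is a modulus for $Jx$. It is nondecreasing, and
$\norm x\le4^{\ell(5)}+1\le2^{\mu(0)}$.
\end{proof}

\section{Polynomial-time recovery on the represented range}\label{sec:inverse}

Throughout this section, $J$ and $\gamma$ are those of Theorem~\ref{thm:embed}.

\subsection{Evaluation points and approximate Auerbach systems}

\begin{lemma}[Realizing a functional by a point]\label{lem:probe}
Given $h\ge1$ and a dyadic $y\in[-1,1]^n$ with $D(y)\le2^{-h}$, one can compute a dyadic $t$ with
$\abs{\gamma(t)_i-y_i}\le5\cdot2^{-h}$ for all $i\le n$, in time polynomial in $h$ and the length of $y$.
\end{lemma}

\begin{proof}
Put $m=\pi(n+h)$, so that $n(m)\ge n$ and $w_i(m)\le2^{-h}$ for $i\le n$. The box
\[
 \{y'\in[-1,1]^{n(m)}:\abs{y'_i-y_i}\le2^{-h}\text{ for }i\le n\}
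\]
meets $K_{n(m)}$. Lemma~\ref{lem:locate}(b) finds a point $y'$ in it with $D(y')\le2^{-m-1}$.
Choose $s$ of length $m$ with $y'\in Q_s$. By \eqref{eq:accept}, every prefix of $s$ is accepted.
Take a dyadic $t\in I_s$ of length $O(m)$. Then \eqref{eq:centre} gives
$\abs{\gamma(t)_i-y'_i}\le4w_i(m)$, and the claim follows.
\end{proof}

The next lemma adapts the determinant-doubling algorithm of Awerbuch and Kleinberg~\cite{AK} to a
set that is known approximately and may have empty interior.

\begin{lemma}[Approximate Auerbach system]\label{lem:auerbach}
In time polynomial in $n+h$, one can compute a basis $y^1,\dots,y^n$ of $\R^n$, consisting of
dyadic points of $[-1,1]^n$, and its dual basis $a^1,\dots,a^n$, such that
\[
 D(y^j)\le2^{-h},\qquad\norm{\rho(a^j)}\le3\qquad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
Put $\eta=2^{-h}$ and $A=n!\,\eta^{-n}$. Fix a dyadic grid whose mesh lies between $1/(4A)$ and
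$1/(2A)$. Start with $\eta$ times the standard basis. We maintain a basis of grid points of the
cube with $D(y^j)\le\eta$ and determinant at least $\eta^n$. Cramer's rule then gives
$\norm{a^j}_1\le A$. The concave function
\[
 F_j(y)=\ip{a^j}y-(A+\eta^{-1})D(y)
\]
satisfies $F_j(y)\le\norm{\rho(a^j)}-D(y)/\eta$, and it attains $\norm{\rho(a^j)}$ on $K_n$.
Maximize it over the cube to within $1/2$. The result has $D(y)\le\eta/2$ and
$\ip{a^j}y\ge\norm{\rho(a^j)}-1/2$. After rounding to the grid,
\[
 D(y)\le\eta,\qquad\ip{a^j}y\ge\norm{\rho(a^j)}-1.
\]
If $\ip{a^j}y\ge2$ for some $j$, replace $y^j$ by this $y$ and repeat. The determinant is
multiplied by $\ip{a^j}y$ and never exceeds $n!$, so there are at most $\log_2A$ replacements. At
termination $\norm{\rho(a^j)}\le3$ for every $j$.
\end{proof}

\subsection{Two reconstructions and their combination}

\begin{proposition}[Interpolation and exhaustive sampling]\label{prop:two}
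Let $m\ge1$ and $\eps=2^{-k}$ be given, and suppose $\kappa_m(x)\le\eps$. From an oracle for the
values of $Jx$ one can compute:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item a code $a$ with $\norm{x-\rho(a)}\le7m\eps$, in time polynomial in $m+k$;
\item a code $a$ with $\norm{x-\rho(a)}\le11\eps$, in time polynomial in $2^m+k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $n=n(m)$ and $w_i=w_i(m)$. Choose $a^*\in\R^n$ with
\begin{equation}\label{eq:astar}
 \norm{x-\rho(a^*)}+\sum_iw_i\abs{a^*_i}\le\eps.
\end{equation}
In particular $\norm x\le2^m$, so the oracle answers used below have length $O(m+k)$.

(a) Apply Lemmas~\ref{lem:auerbach} and~\ref{lem:probe} with $h=m+3$. They give points $t_j$ with
$\abs{\gamma(t_j)_i-y^j_i}\le2^{-m}\le w_i$. Read $v_j$ within $\eps$ of $Jx(t_j)$. By
\eqref{eq:astar}, $\abs{v_j-\ip{a^*}{y^j}}\le2\eps$. Put $a=\sum_jv_ja^j$. Since
$a^*=\sum_j\ip{a^*}{y^j}a^j$, we obtain $\norm{\rho(a-a^*)}\le6n\eps$. The total error is at most
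$(6n+1)\eps\le7m\eps$.

(b) For each $s\in\T$ of length $m$, read $v_s$ within $\eps$ of the value of $Jx$ at a dyadic
point of $I_s$. By \eqref{eq:centre} and \eqref{eq:astar}, the vector $a^*$ solves the system
\[
 \sum_iw_i\abs{a_i}\le\eps,\qquad\abs{\ip a{c^s}-v_s}\le4\eps\quad(s\in\T,\ \abs s=m).
\]
Linear programming finds a rational solution $a$ in the stated time. Each $\phi\in K$ lies in a
box $Q_s$ with $\abs s=m$, and this $s$ belongs to $\T$. Therefore
\[
 \abs{\phi(\rho(a-a^*))}\le\abs{\ip{a-a^*}{c^s}}+\sum_iw_i\abs{a_i-a_i^*}\le8\eps+2\eps.
\]
Taking the supremum over $\phi$ and using \eqref{eq:astar} finishes the proof.
\end{proof}

\begin{theorem}[Polynomial-time inverse]\label{thm:inverse}
From the norm oracle and any evaluation name of $Jx$ with modulus $\mu$, one can compute a code
within $2^{-k}$ of $x$ in time polynomial in
\[
 k+\mu\bigl(k+4+\mu(k+4)\bigr).
\]
In particular, for a polynomial-time presentation, both $J$ and $J^{-1}:J[X]\to X$ are computable
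in second-order polynomial time.
\end{theorem}

\begin{proof}
Put $m_1=\mu(k+4)$ and $m_2=\mu(k+4+m_1)\ge m_1$. By \eqref{eq:modulus},
\[
 \kappa_{m_1}(x)\le2^{-k-4},\qquad\kappa_{m_2}(x)\le2^{-k-4-m_1}.
\]
If $m_2<2^{m_1}$, apply Proposition~\ref{prop:two}(a) at depth $m_2$. The error is at most
$7m_22^{-k-4-m_1}<2^{-k}$. If $m_2\ge2^{m_1}$, apply Proposition~\ref{prop:two}(b) at depth $m_1$.
The error is at most $11\cdot2^{-k-4}<2^{-k}$. In both cases the time is polynomial in $k+m_2$.
This time bound is nondecreasing in $k$ and serves as the size function of the output name.
\end{proof}

\begin{remark}[Fast approximation rates]\label{rem:fast}
If $\mu(k)=O(2^{\alpha k})$ with $\alpha<1$, interpolation alone suffices. Choose the least $k'$
with $7\mu(k')2^{-k'}\le2^{-k}$. Then $k'=O(k+1)$, and accuracy $\eps=2^{-k}$ is reached in time
polynomial in $1/\eps$. Theorem~\ref{thm:target} shows that this conclusion fails for some larger
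constant $\alpha$.
\end{remark}

\subsection{Representation theorems}

\begin{corollary}[Characterization of polynomial-time spaces]\label{cor:char}
For a real Banach space $X$ the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $X$ has a polynomial-time presentation.
\item $X$ is linearly isometric to the closed span $Y$ of a polynomial-time sequence in
$C([0,1])$, and $f\mapsto\norm f_\infty$ is computable in second-order polynomial time from
evaluation names of elements of $Y$.
\end{enumerate}
For a presentation as in \textup{(a)}, a point $x$ has a polynomial-time name if and only if $Jx$
has a polynomial-time evaluation name.
\end{corollary}

\begin{proof}
Given (a), take the sequence $(Je_i)$. To compute $\norm{Jx}_\infty$, apply
Theorem~\ref{thm:inverse} and then the norm algorithm of $X$. Given (b), with sequence $(f_i)$ and
moduli $\mu_i$, take $e_i=2^{-\mu_i(0)}f_i$. An evaluation name of $\rho(a)$ is computable in time
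polynomial in the lengths of $a$ and the query. Substituting a polynomial into a second-order
polynomial gives a polynomial, so the presentation is polynomial-time. The same substitution in
Theorems~\ref{thm:embed} and~\ref{thm:inverse} proves the last assertion.
\end{proof}

\begin{corollary}[Metric universality]\label{cor:metric}
Let $(M,d)$ be a metric space with a dense sequence $(x_i)_{i\ge0}$ such that $d(x_i,x_j)$ is
computable within $2^{-k}$ in time polynomial in $i+j+k$. Then some isometric embedding
$M\to C([0,1])$ sends $(x_i)$ to a polynomial-time sequence.
\end{corollary}

\begin{proof}
Let $x\mapsto\widehat x$ be the isometric embedding of $M$ into its Arens--Eells space with base
point $x_0$~\cite{Weaver}. Use the generators $\widehat x_i/R_i$, where the positive integers
$R_i\ge d(x_0,x_i)$ are computed in time polynomial in $i$. The norm of $\sum_ia_i\widehat x_i$ is
the optimal cost of a transportation problem on $x_0,\dots,x_n$ with total mass at most
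$\norm a_1$. Changing the distances by at most $\eta$ changes this cost by at most
$\eta\norm a_1$. Linear programming therefore makes the presentation polynomial-time. Apply
Theorem~\ref{thm:embed}.
\end{proof}

\section{Transport at encoding cost}\label{sec:cost}

\subsection{Digits of the argument and bits of the code}

Fix $m\ge1$ and put $n=n(m)$. A \emph{word of depth $m$} is a vector $z\in\Z^n$ with
$\sum_i\lfloor\abs{z_i}w_i(m)\rfloor\le n$. We store it in a Golomb code~\cite{Golomb}. For each
entry, write its sign, its $b_i(m)$ low-order bits, and the remaining quotient in unary with a stop
bit. The word occupies at most $m+3n$ bits.

\begin{corollary}[Modulus and code length]\label{cor:words}
Let $J$ be as in Theorem~\ref{thm:embed}. For $x\in X$ and $\eps>0$, each statement implies the next.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\omega(Jx,2^{-m})\le\eps$.
\item Some word $z$ of depth $m$ satisfies $\norm{x-\frac\eps n\rho(z)}\le2\eps$.
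\item $\omega(Jx,\delta_m)\le48\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), \eqref{eq:modulus} provides $a^*$ as in \eqref{eq:astar}. Round $na^*/\eps$ towards zero
to obtain $z$. Then $\sum_i\abs{z_i}w_i(m)\le n$, and rounding adds at most $\eps$ to the error.
Under (b), $\sum_i\abs{z_i}w_i(m)\le2n$. Hence $\kappa_m(x)\le4\eps$, and \eqref{eq:modulus} gives (c).
\end{proof}

For the hyperbolic schedule, both $m+3n(m)$ and $\log_2(1/\delta_m)$ equal $(1+o(1))m$. The number
of digits that determine $Jx$ and the number of bits that describe $x$ thus agree to first order,
up to absolute factors in the accuracy.

\begin{remark}[Transport of evidence]
A code $p$ is also a program for the function $J\rho(p)$, and Theorem~\ref{thm:embed} runs that
program in polynomial time. Since $\norm{Jx-J\rho(p)}_\infty=\norm{x-\rho(p)}$, a certificate for
$x$ in the sense of \cite[Def.~2.3]{Ballus} certifies the same bound for $Jx$. Its length and its
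checker are unchanged, and no target query is made.
\end{remark}

\subsection{The sharp cost of fixed-point formats}

A \emph{format} $(n,\beta)$, with integers $n,\beta\ge1$, consists of the vectors $z\in\Z^n$ with
$\abs{z_i}\le2^\beta$. Its size is $n\beta$. A linear isometric embedding $J$ \emph{resolves} the
format \emph{with $d$ digits} if
\[
 \omega(J\rho(z),2^{-d})\le12n\qquad\text{for every $z$ in the format.}
\]
The scale $n$ is the bound on the error made by truncating $n$ real coefficients to integers. Any
larger constant could replace $12$.

The lower bounds use Donoghue's observation that isometric copies of Hilbert space produce
space-filling curves~\cite{Donoghue,Raja}.

\begin{lemma}[Volume bound]\label{lem:volume}
Let $J:\ell_2\to C([0,1])$ be any linear isometric embedding and let $e_1,\dots,e_n$ be
orthonormal. For every integer $d\ge0$,
\[
 d+1\ge\sum_{i\le n}\log_2\frac1{\omega(Je_i,2^{-d})}-\frac n2\log_2n.
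\]
\end{lemma}

\begin{proof}
Write $Jx(t)=\ip{\gamma(t)}x$ with $\norm{\gamma(t)}\le1$. For a unit vector $x$, the function
$\abs{Jx}$ attains the value $1$, so $\gamma(t)=\pm x$ for some $t$. The projections of $\gamma$ and
$-\gamma$ therefore cover the unit ball of the span of $e_1,\dots,e_n$. That ball has volume at
least $n^{-n/2}$. Dividing $[0,1]$ into $2^d$ equal intervals covers it by $2^{d+1}$ boxes with
side lengths $\omega(Je_i,2^{-d})$. Compare volumes.
\end{proof}

\begin{theorem}[Sharp digit cost]\label{thm:cost}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every presentation, the embedding with the hyperbolic schedule resolves all formats of
size at most $B$ with $B\ln B+O(B)$ digits.
\item Let $(M_j)$ and $(\beta_j)$ be nondecreasing sequences of positive integers, computable in
time polynomial in $j$, with $B_j=M_j\beta_j$ strictly increasing. There is a schedule whose
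embedding, for every presentation, resolves each $(M_j,\beta_j)$ with $B_j+O(\sqrt{B_j})$ digits.
\item Every linear isometric embedding of $\ell_2$, with its standard basis, needs
$n\beta-O(n\log(n+1))$ digits to resolve $(n,\beta)$. It needs $B\ln B-O(B\log\log B)$ digits to
resolve all formats of size at most $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $b_i(m)\ge\beta$ for all $i\le n$, then $\kappa_m(\rho(z))\le n$ throughout the format
$(n,\beta)$. By \eqref{eq:modulus}, $m+\lceil2\log_2(m+2)\rceil$ digits then suffice. Taking
$m=m_B$ from Example~\ref{ex:hyp} proves (i).

For (ii), mark one pair of positive integers at each step, and let $\sigma(m)$ be the first entry of
the pair marked at step $m$. If $m$ is a square, mark the first unmarked pair in the hyperbolic
order. Otherwise mark the lexicographically first unmarked pair of the first incomplete rectangle
$[1,M_j]\times[1,\beta_j]$. That rectangle has index at most $m$, so $\sigma$ is computable in
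polynomial time. Both rules introduce first entries in increasing order, and the square steps
ensure Definition~\ref{def:schedule}(iii). The $j$th rectangle is complete once
$m-\sqrt m\ge B_j$. This proves (ii).

For (iii), resolving $(n,\beta)$ forces $\omega(Je_i,2^{-d})\le12n2^{-\beta}$ for $i\le n$.
Lemma~\ref{lem:volume} gives $d+1\ge n\beta-n\log_2(12n^{3/2})$. If all formats of size at most $B$
are resolved, use the format $(i,\lfloor B/i\rfloor)$ to bound $\omega(Je_i,2^{-d})$. For $n\le B$
the lemma then gives
\[
 d+1\ge\sum_{i\le n}\lfloor B/i\rfloor-n\log_2(12n^{3/2})\ge B\ln n-O(n\log(n+1)).
\]
Take $n=\lfloor B/\ln B\rfloor$.
\end{proof}

\section{Target queries without retained codes}\label{sec:target}

A code known to approximate $x$ lets one estimate $\norm x$ without evaluating $Jx$. We now show
that discarding such a code can be exponentially expensive, whichever linear embedding is used.
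The difficulty is to build an example whose own norm remains easy to compute.

\subsection{A list-decoding lemma}

Let $\Theta_L$ be the set of the $2^L$ polynomials over $\F_2$ of degree less than $L$. For a power
of two $q$ and an array $g:\F_q\times\F_q\to\R$, put
\[
 \norm g_{\rm row}=\max_\alpha\sum_\zeta\abs{g(\alpha,\zeta)},\qquad
 \widehat g(\theta)=\frac1q\sum_{\alpha\in\F_q}g(\alpha,\theta(\alpha))\quad(\theta\in\Theta_L).
\]
The following is Sudan's algorithm~\cite{Sudan}, with the parameters we need.

\begin{lemma}\label{lem:sudan}
Let $\eta$ be the reciprocal of a positive integer, let $q\ge32L\eta^{-3}$, and let $g$ be rational
with $\norm g_{\rm row}\le1$. All $\theta\in\Theta_L$ with $\abs{\widehat g(\theta)}>\eta$ can be
listed in time polynomial in $q$ and the length of $g$.
\end{lemma}

\begin{proof}
The set $H$ on which $\abs g>\eta/2$ has at most $2q/\eta$ elements. There are more than
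$\eta^2q^2/(16L)\ge2q/\eta$ monomials $Z^iY^j$ with $i\le\eta q/4$ and $j\le\eta q/(4L)$. Linear
algebra over $\F_q$ gives a nonzero combination $R(Z,Y)$ of them that vanishes on $H$.

If $\abs{\widehat g(\theta)}>\eta$, more than $\eta q/2$ points of the graph of $\theta$ lie in $H$.
The polynomial $R(Z,\theta(Z))$ has degree at most $\eta q/2$, so it is zero, and $Y-\theta(Z)$
divides $R$. Bivariate polynomials over $\F_q$ can be factored deterministically in time polynomial
in $q$ and their degrees~\cite{Lenstra}. Factor $R$ and test the candidates.
\end{proof}

\subsection{An exponential lower bound}

In the next theorem, a \emph{verifier} is a deterministic algorithm that reads an evaluation name
and an arbitrary finite witness. It is \emph{sound} if no witness makes it accept a false claim.

\begin{theorem}[Cost of recertification]\label{thm:target}
There are a polynomial-time presentation $X$ and a compact set $\mathcal F\subset X$ containing $0$,
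all of whose points have names of size $C2^{22k}$ for one constant $C$, with the following
property. Let $S:X\to C([0,1])$ be any bounded linear map.
\begin{enumerate}[label=(\roman*)]
\item Let $\mu$ be any common modulus for $S[\mathcal F]$, and let $\eps=2^{-k}\le1/4$. Consider
evaluation names of $Sx$, $x\in\mathcal F$, with modulus $\mu$. A verifier for the claim
$\norm x\le2\eps$ that is sound on these names can accept the all-zero name only after more than
\[
 2^{1/(4\eps)-1}
\]
evaluations. An algorithm that computes a code within $\eps$ of $x$ from each such name obeys the
same lower bound on the all-zero name.
\item If $S$ is injective, then $S$ and $S^{-1}$ are not both computable within unnested time bounds.
\end{enumerate}
\end{theorem}

\begin{proof}
We define $X$ through its dual ball.

\step{Step 1: the space.}
Give the pair $(L,j)$ of positive integers the weight $L8^j$. Let $q_{L,j}$ be the least power of two
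that is at least $32L8^j$. Let $G_L$ consist of the sequences $(g_j)_{j\ge1}$, with $g_j$ an array
over $\F_{q_{L,j}}$, for which some $u\in\R^{\Theta_L}$ with $\norm u_1\le1$ satisfies
\begin{equation}\label{eq:G}
 \norm{g_j}_{\rm row}\le1,\qquad\abs{\widehat g_j(\theta)-u_\theta}\le2^{-j}\quad(\theta\in\Theta_L)
\end{equation}
for all $j$. Every such $u$ occurs. Indeed, the arrays
$g_j(\alpha,\zeta)=\sum_{\theta:\,\theta(\alpha)=\zeta}u_\theta$ satisfy \eqref{eq:G}, because distinct
members of $\Theta_L$ agree at fewer than $L$ points. These arrays also extend any finite solution
of \eqref{eq:G}. Hence the projection $G_{L,d}$ of $G_L$ to its first $d$ arrays is described by
\eqref{eq:G} for $j\le d$ alone. It is compact, convex, and symmetric. It lies in the unit cube and,
with $u=0$, contains the cube of radius $1/q_{L,d}$.

Take one generator $e_{L,j,\alpha,\zeta}$ for each array position. For a finite combination with
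coefficient arrays $a_{L,j}$, define
\[
 \norm a=\max_L\ \sup_{g\in G_L}\sum_j\ip{a_{L,j}}{g_j},
\]
and let $X$ be the completion. List the generators block by block, in order of weight. There are at
most $W$ blocks of weight at most $W$, and together they contain at most $2^{12}W^3$ generators.
The blocks $(L,1)$ show that the $n$th generator belongs to a block of weight at most $8n$.

\step{Step 2: the norm is polynomial-time.}
By Proposition~\ref{prop:GLS}, it suffices to decide membership of a rational point in $G_{L,d}$ in
time polynomial in $L8^d$ and its length. First check the row norms. By Lemma~\ref{lem:sudan}, list
the $\theta$ for which $\abs{\widehat g_j(\theta)}>2^{-j}$ for some $j\le d$. For all other $\theta$,
the choice $u_\theta=0$ is allowed. For each listed $\theta$, compute the interval
\[
 \bigcap_{j\le d}\bigl[\widehat g_j(\theta)-2^{-j},\ \widehat g_j(\theta)+2^{-j}\bigr].
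\]
The point belongs to $G_{L,d}$ exactly when these intervals are nonempty and their distances from
$0$ sum to at most $1$.

\step{Step 3: a class with short codes.}
Put $v_{L,j,\theta}=q_{L,j}^{-1}\sum_\alpha e_{L,j,\alpha,\theta(\alpha)}$. A point $g\in G_L$ takes
the value $\widehat g_j(\theta)$ on this vector. By \eqref{eq:G}, these vectors converge as
$j\to\infty$ to a vector $x_{L,\theta}$ on which $g$ takes the value $u_\theta$. Since every $u$ in
the $\ell_1$ ball occurs,
\begin{equation}\label{eq:needles}
 \norm{x_{L,\theta}-v_{L,j,\theta}}\le2^{-j},\qquad
 \Bigl\lVert\sum_\theta c_\theta x_{L,\theta}\Bigr\rVert=\norm c_\infty.
\end{equation}
Define
\[
 \mathcal F=\Bigl\{\frac1L\sum_{\theta\in\Theta_L}c_\theta x_{L,\theta}:L\ge1,\ \norm c_2\le1\Bigr\}.
\]
This is a union of compact sets that contain $0$ and shrink to it, so it is compact.

We approximate a point of $\mathcal F$ within $2^{-k}$. If $L\ge2^k$, use the zero code. Otherwise
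put $\tau=2^{-k-2}$. By \eqref{eq:needles}, dropping the terms with $\abs{c_\theta}\le\tau$ costs at
most $\tau$. The remaining coefficients have $\ell_1$ norm at most $1/\tau$. Replacing
$x_{L,\theta}$ by $v_{L,j,\theta}$ with $j=2k+4$ therefore costs at most another $\tau$. The result
lies in a block of weight at most $2^{7k+12}$, hence in the span of the first $n=2^{21k+48}$
generators. Its coefficients are bounded by $1/\tau$. Rounding them to multiples of $\tau/n$ costs
at most $\tau$ and gives a code of length $O((k+1)2^{21k})\le C2^{22k}$.

\step{Step 4: vectors invisible to the queries.}
Let $\eps=2^{-k}\le1/4$, $L=1/(4\eps)$, and $N=2^L$. Fix at most $N/2$ points of $[0,1]$. The vectors
$c\in\R^N$ for which $S(\sum_\theta c_\theta x_{L,\theta})$ vanishes at these points form a subspace of
dimension at least $N/2$. The orthogonal projection onto it has trace at least $N/2$, so some
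diagonal entry is at least $1/2$. Normalizing the corresponding column gives $c$ in the subspace
with $\norm c_2=1$ and $\norm c_\infty\ge1/\sqrt2$. We obtain $x\in\mathcal F$ such that $Sx$ vanishes
at the chosen points and
\[
 \norm x\ge\frac1{\sqrt2\,L}>2\eps.
\]
A computation that makes at most $N/2$ evaluations on the all-zero name thus runs identically on
some name of $Sx$ for such an $x$. A verifier would accept a false claim. An approximation algorithm
would return one code within $\eps$ of both $0$ and $x$. This proves (i).

If $S$ has an unnested time bound, that bound evaluated at $\ell(k)=C2^{22k}$ gives a common modulus
$\mu(k)\le2^{P(k)}$ for $S[\mathcal F]$, for some polynomial $P$. An unnested inverse would then make
at most $2^{P'(k)}$ evaluations, for another polynomial $P'$. By (i) it needs more than
$2^{2^{k-2}-1}$. This proves (ii).
\end{proof}

On $\mathcal F$, a retained code of length $O(\eps^{-22})$ determines $\norm x$ within $\eps$ in time
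polynomial in $1/\eps$, with no target evaluation. The theorem gives an exponential separation
between the two forms of access distinguished in~\cite{Ballus}. Since the bound in
Theorem~\ref{thm:embed}(ii) is unnested, the nesting in Theorem~\ref{thm:inverse} cannot be removed.

\section{Why the representation conventions are needed}\label{sec:boundary}

\subsection{Piecewise-polynomial names}

The universal code language of \cite[Cor.~3.4]{Ballus} consists of polygonal functions. Neither it
nor its piecewise-polynomial extension supports polynomial-time isometric transport.

\begin{proposition}\label{prop:poly}
Let $J:\ell_2\to C([0,1])$ be any linear isometric embedding. Suppose that for each $i\le n$, the
function $Je_i$ is within $1/(4\sqrt n)$ of a continuous piecewise polynomial $f_i$ with at most $N$
pieces, each of degree at most $N$. Then $10nN^3\ge\exp(n/32)$.
\end{proposition}

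\begin{proof}
The common mesh has at most $nN$ cells. Place $4N^2+1$ equally spaced points in each, endpoints
included. By Markov's inequality, every linear combination of the $f_i$ attains at least $3/4$ of its
norm in absolute value at one of these at most $5nN^3$ points.

For a unit vector $x\in\R^n$ we have $\norm{Jx-\sum_ix_if_i}_\infty\le1/4$. Hence
$\abs{Jx(t)}\ge9/16-1/4>1/4$ at one of the points. For fixed $t$, the functional $x\mapsto Jx(t)$ has
norm at most $1$. The part of the sphere where its absolute value exceeds $1/4$ has normalized measure at
most $2\exp(-n/32)$ \cite[Lemma~2.2]{Ball}. These parts cover the sphere.
\end{proof}

\subsection{Sparse codes}

In a \emph{sparse presentation}, the generators $e_w$ are indexed by binary strings, and a code is a
list of index--coefficient pairs, with repetitions allowed. It is polynomial-time if the norm is
computable in time polynomial in the length of this list and the precision. A linear map $S$ is
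\emph{polynomial-time on generators} if a name of $Se_w$ is computable in time polynomial in $\abs w$
and the query length.

\begin{proposition}[No sparse universality]\label{prop:sparse}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $\ell_2$ with an orthonormal basis indexed by all binary strings, no linear isometric
embedding into $C([0,1])$, with evaluation names, is polynomial-time on generators.
\item For every polynomial-time sparse presentation $U$ there is another, $X$, such that no linear
isomorphic embedding $X\to U$ is polynomial-time on generators.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider the $n=2^r$ generators with $\abs w=r$. Some $d$ polynomial in $r$ would give
$\omega(Se_w,2^{-d})\le1/n$ for all of them. Lemma~\ref{lem:volume} requires $d+1\ge r2^{r-1}$.

(b) Suppose the norm of $U$ is computable in time $O(N^c)$ on inputs of length $N$, with $c\ge1$ an
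integer. By the time hierarchy theorem, some polynomial-time language $A$ is not decidable in time
$O(L^{6c})$ on inputs of length $L$. Identify those inputs with $\Theta_L$. Let $q=q_L$ be the least
power of two that is at least $32L^4$. Take generators $e_{L,\alpha,\zeta}$ for
$\alpha,\zeta\in\F_q$, with indices of length $O(\log L)$. For coefficient arrays $a_L$, define
\[
 \norm a=\max_L\max\Bigl\{\norm{a_L}_{\rm row},\
 L\max_{\theta\in A\cap\Theta_L}\abs{\widehat a_L(\theta)}\Bigr\},
\]
where an empty maximum is $0$.

This norm is polynomial-time. If $a_L$ has at most $q/L$ nonzero entries, the second term is at most
the first. Otherwise the code is longer than $L$, so $q$ is polynomial in its length.
Lemma~\ref{lem:sudan}, applied to $a_L/\norm{a_L}_{\rm row}$ with $\eta=1/L$, then lists every
$\theta$ that can make the second term larger. Test these for membership in $A$.

The vector $y_\theta=\sum_\alpha e_{L,\alpha,\theta(\alpha)}$ has norm $L$ if $\theta\in A$, and norm
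$1$ otherwise. Suppose $S$ is an embedding of the excluded kind. For large $L$, knowing
$\norm{Sy_\theta}$ within $2$ decides whether $\theta\in A$. Approximate each of the $q$ vectors
$Se_{L,\alpha,\theta(\alpha)}$ within $1/q$ and concatenate the codes. This takes time $O(L^6)$ and
gives a code of length $q(\log L)^{O(1)}=O(L^5)$ within $1$ of $Sy_\theta$. The norm algorithm of $U$
now decides $A$ in time $O(L^{6c})$, a contradiction.
\end{proof}

\section{Relation to earlier work}\label{sec:related}

\subsection{Effective universality}

Bagaviev et al.~\cite{Bagaviev} proved that $C([0,1])$ is computably and primitive recursively
universal for metric spaces, answering an effective question of Sierpi\'nski. Ball\'us
Santacana~\cite{Ballus} gave the computable linear embedding with computable inverse, using the
constructive approximate Hahn--Banach theorem~\cite{BishopBridges}. These are the closest
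predecessors. Theorems~\ref{thm:embed} and~\ref{thm:inverse} reduce the overhead to polynomial time
relative to the norm, and Corollary~\ref{cor:metric} gives the metric embedding in polynomial time. The
route through the dual ball, Cantor space, and affine extension is the classical one.

Raja~\cite{Raja} studies which spaces embed into $C(K)$ as spaces of Lipschitz functions, building on
Donoghue~\cite{Donoghue}. Inequality~\eqref{eq:modulus} instead determines the regularity of each
embedded vector. It has the form of the classical equivalences between moduli of smoothness and
$K$-functionals~\cite{DeVoreLorentz}, here for an arbitrary generating sequence in an arbitrary
separable space.

\subsection{Complexity in analysis}

The computational model is that of Kapron--Cook and Kawamura--Cook~\cite{KapronCook,KawamuraCook}.
Schr\"oder and Steinberg~\cite{SchroderSteinberg} relate running time to metric entropy and construct
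representations of Banach spaces with a Schauder basis. Our results need no basis and use one fixed
ambient representation. Kone\v cn\'y and Neumann~\cite{KonecnyNeumann} compare evaluation names with
approximation-based names that make maximization easy. Corollary~\ref{cor:char} and
Proposition~\ref{prop:poly} exhibit subspaces with an easy supremum norm that have no short
piecewise-polynomial descriptions.

\subsection{Widths and coding}

Large gaps between approximation by subspaces and recovery from linear measurements are classical,
notably for Euclidean balls in $\ell_\infty$; see~\cite{Pinkus}. The trace argument in
Theorem~\ref{thm:target} comes from that theory. Graphs of polynomials over finite fields are a
standard source of nearly orthogonal vectors~\cite{DeVore}. The additional point here is that list
decoding realizes such a gap in a space whose norm is computable in polynomial time.

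\section{Scope and limitations}\label{sec:limits}

\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item The sharp statements concern digits and code lengths. The running times use nested convex
optimization, and their exponents have not been optimized. No proof here has been machine-checked.
\item Code length refers to the coefficient codes of Section~\ref{sec:cost}. No equivalence with the
metric entropy of arbitrary compact sets is claimed.
\item Transported certificates keep the checker of $X$, and the supremum norm is shown to be easy
only on $J[X]$. We do not know whether some polynomial-time presentation in the sense of
Definition~\ref{def:pres} is universal for all such presentations.
\item The exponent $22$ in Theorem~\ref{thm:target} is not optimized. We have not determined the
approximation rate at which recovery in time polynomial in $1/\eps$ first fails. Randomized
algorithms are not treated.
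\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

For coefficient-wise presentations, Banach--Mazur universality holds in polynomial time. Every real
Banach space with polynomial-time norm can be identified, in both directions, with a subspace of
$C([0,1])$ under its evaluation representation. Under this identification, coefficient length
becomes the modulus of continuity. The two directions nevertheless differ in cost. Short codes give
functions that are cheap to evaluate, while certifying an approximation from function values alone
can take exponentially many evaluations. Retaining the finite data of a construction can therefore
save an exponential amount of work.

\begin{thebibliography}{99}
\footnotesize
\setlength{\itemsep}{1.5pt}

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg, Online linear optimization and adaptive routing,
\emph{Journal of Computer and System Sciences} 74 (2008), 97--114.

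\bibitem{Bagaviev}
R.~Bagaviev, I.~I.~Batyrshin, N.~Bazhenov, D.~Bushtets, M.~Dorzhieva, H.~T.~Koh, R.~Kornev,
A.~G.~Melnikov, and K.~M.~Ng, Computably and punctually universal spaces,
\emph{Annals of Pure and Applied Logic} 176 (2025), 103491.

\bibitem{Ball}
K.~Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry},
MSRI Publications 31, Cambridge University Press, 1997, 1--58.

\bibitem{Ballus}
A.~Ball\'us Santacana, Proof-carrying analytic approximation: local-to-global evidence transport at
encoding cost, arXiv:2506.22693, version~3.

\bibitem{BishopBridges}
E.~Bishop and D.~Bridges, \emph{Constructive Analysis}, Springer, 1985.

\bibitem{DeVore}
R.~A.~DeVore, Deterministic constructions of compressed sensing matrices,
\emph{Journal of Complexity} 23 (2007), 918--925.

\bibitem{DeVoreLorentz}
R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}, Springer, 1993.

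\bibitem{Donoghue}
W.~F.~Donoghue, Continuous function spaces isometric to a Hilbert space,
\emph{Proceedings of the American Mathematical Society} 8 (1957), 1--2.

\bibitem{Golomb}
S.~W.~Golomb, Run-length encodings, \emph{IEEE Transactions on Information Theory} 12 (1966), 399--401.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver,
\emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{KapronCook}
B.~M.~Kapron and S.~A.~Cook, A new characterization of type-2 feasibility,
\emph{SIAM Journal on Computing} 25 (1996), 117--132.

\bibitem{KawamuraCook}
A.~Kawamura and S.~Cook, Complexity theory for operators in analysis,
\emph{ACM Transactions on Computation Theory} 4 (2012), Article~5.

\bibitem{Ko}
K.-I.~Ko, \emph{Complexity Theory of Real Functions}, Birkh\"auser, 1991.

\bibitem{KonecnyNeumann}
M.~Kone\v cn\'y and E.~Neumann, Representations and evaluation strategies for feasibly approximable
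functions, arXiv:1710.03702.

\bibitem{Lenstra}
A.~K.~Lenstra, Factoring multivariate polynomials over finite fields,
\emph{Journal of Computer and System Sciences} 30 (1985), 235--248.

\bibitem{Pinkus}
A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

\bibitem{Raja}
M.~Raja, Representation in $C(K)$ by Lipschitz functions, arXiv:2406.15779.

\bibitem{SchroderSteinberg}
M.~Schr\"oder and F.~Steinberg, Bounded time computation on metric spaces and Banach spaces,
arXiv:1701.02274.

\bibitem{Sudan}
M.~Sudan, Decoding of Reed Solomon codes beyond the error-correction bound,
\emph{Journal of Complexity} 13 (1997), 180--193.

\bibitem{Weaver}
N.~Weaver, \emph{Lipschitz Algebras}, 2nd ed., World Scientific, 2018.

\end{thebibliography}
\end{document}
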